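\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\T}{^{\intercal}}
\newcommand{\hp}{\hat\varphi}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\theoremstyle{plain}
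\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp statistical equivalence between\\ shallow neural networks and generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare $n$ examples labelled by a random two-layer network, with input dimension $d$ and $p$ hidden units, to $n$ examples labelled by a noisy generalized linear model (GLM). Earlier comparisons concern the free entropy per sample and the Bayes error. We compare the laws of the entire data sets. For odd activations, and a GLM calibrated by the norms of the input and of the readout vector, their relative entropy is at most $C(n/p^2+n^2/d^3+ne^{-cpd/n})$, even when the linear part of the teacher is disclosed. In that form each of the three terms is necessary for non-degenerate models. For such models the data sets are asymptotically indistinguishable in total variation if and only if $n=o(\min(p^2,d^{3/2}))$, and in this range every bounded learning rule has the same asymptotic risk on both. We also identify the free entropy gap studied by Camilli, Tieplova and Barbier with this relative entropy per sample, up to $O(p^{-1/2}+d^{-1/2})$ uniformly in $n$. This gives two-sided bounds on the gap, which depend exponentially on the number of parameters per sample. The upper bounds extend to non-Gaussian inputs and, with weaker rates, to non-odd activations and deep networks.
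\end{abstract}

\section{Introduction}
A wide neural network with random weights is a non-linear function, but a learner with few examples may be unable to notice it. Gaussian equivalence principles make this precise by replacing the activation with its linear part plus independent noise. In the teacher-student setting this replacement turns a network into a generalized linear model (GLM), whose information-theoretic limits are known \cite{BKMMZ}.

For a two-layer network in which all weights are learned, Camilli, Tieplova and Barbier \cite{CTB} justified the replacement at the level of the free entropy per sample. With Bergamin they later improved the rate and treated any depth \cite{CTBB}. With $n$ samples, input dimension $d$, width $p$ and $d_*:=\min(d,p)$, the errors in these two works are respectively of order
\begin{equation}\label{eq:old}
\sqrt{\Big(1+\frac nd\Big)\Big(\frac np+\frac n{d^{3/2}}+\frac1{\sqrt d}\Big)}
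\qquad\text{and}\qquad
\Big(1+\frac n{d_*}\Big)\frac1{\sqrt{d_*}}\,.
\end{equation}

These results leave the true size of the gap undetermined. They also compare only a few averaged quantities, and two data distributions with the same entropy can be far apart. For instance, it is asked in \cite{CTB} whether the optimal student for one model remains optimal on data from the other.

We address both points by estimating the relative entropy between the two data distributions, from above and from below, at all sample sizes. The proof replaces the hidden units by noise one at a time. Each replacement is a detection problem for one weak neuron, which a second moment computation controls. A transport inequality then allows us to add up the errors.

\paragraph{Notations} Vectors and matrices are bold, and scalar functions act entrywise. The letters $Z,\xi$, with or without indices, denote independent standard Gaussians, and $(h_j)_{j\ge0}$ are the orthonormal Hermite polynomials. We write $\cL$ for a law, $H$ for differential entropy and $I$ for mutual information. Relative entropy, total variation and quadratic Wasserstein distance are $\KL$, $\TV$ and $W_2$; applied to random variables they refer to their laws. The constants $c,C>0$, and those in $O(\cdot)$, may change from line to line and never depend on $n,d,p$.

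\section{Setting and main results}
\subsection{The shallow teacher network}
Let $\ba\in\R^p$ and $\bW\in\R^{p\times d}$ have i.i.d.\ standard Gaussian entries, and let $\bw_i$ be the rows of $\bW$. The data set $\cD_n=\{(\bX_\mu,Y_\mu)\}_{\mu\le n}$ has i.i.d.\ inputs $\bX_\mu\in\R^d$ and responses
\begin{equation}\label{eq:model}
Y_\mu=f(S_\mu;\bA_\mu)+\sqrt\Delta Z_\mu\,,\qquad
S_\mu=\frac{\ba\T}{\sqrt p}\varphi\Big(\frac{\bW\bX_\mu}{\sqrt d}\Big)\,.
\end{equation}
Here $\Delta>0$, the $\bA_\mu$ are i.i.d., and all sources of randomness are independent. We call $S_\mu$ the \emph{field}, and $P_{\rm out}(y\mid s)$ is the density of $Y_\mu$ given $S_\mu=s$. The normalization $\mathcal Z(\cD_n)$ of the Bayes posterior of the weights is the density of the responses given the inputs. The free entropy is therefore
\[
\bar f_n:=\frac1n\E\log\mathcal Z(\cD_n)=-\frac1nH(\bY\mid\bX_{\le n})\,.
\]
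Put $r_\mu=\|\bX_\mu\|/\sqrt d$ and $\bu_\mu=\bX_\mu/\|\bX_\mu\|$ (any unit vector if $\bX_\mu=0$). We drop the index for a generic input. Our hypotheses are as follows.
\begin{description}
\item[A1)] $\varphi\in C^2$, and $\varphi',\varphi''$ are bounded. We set $k=3$ if $\varphi$ is odd and $k=2$ otherwise.
\item[A2)] Almost surely $f(\cdot\,;\bA)\in C^2$, and $|f|,|f'|,|f''|\le M$.
\item[A3)] $\E(\be\T\bX)^6\le C_0$ for every unit vector $\be$, and $\E(r-1)^6\le C_0d^{-3}$.
\end{description}
Constants may depend on $\varphi,f,\Delta,C_0$. These hypotheses contain the setting of \cite{CTB}, where $\varphi$ is odd and the inputs are standard Gaussian.

\subsection{Two generalized linear models}
Define
\[
\hp_j(r)=\E[\varphi(rZ)h_j(Z)]\,,\qquad
\psi_r(z)=\varphi(rz)-\hp_0(r)-\hp_1(r)z\,,\qquad
\epsilon(r)=\E\psi_r(Z)^2\,,
\]
and $\bb=\ba/\sqrt p$, $\sigma=\|\bb\|$, $\tau=\sum_ib_i$, $\bv=\bW\T\bb/\sigma$. The vector $\bv$ is standard Gaussian and independent of $\ba$. The field splits exactly as
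\begin{equation}\label{eq:split}
S_\mu=L_\mu+\sum_{i\le p}b_i\psi_{r_\mu}(\bw_i\T\bu_\mu)\,,\qquad
L_\mu:=\tau\hp_0(r_\mu)+\sigma\hp_1(r_\mu)\,\bv\T\bu_\mu\,.
\end{equation}
The \emph{calibrated GLM} and, for odd $\varphi$, the \emph{plain GLM} have the fields
\begin{equation}\label{eq:glm}
S^\bullet_\mu=L_\mu+\sigma\sqrt{\epsilon(r_\mu)}\,\xi_\mu\,,\qquad
S^\circ_\mu=\rho\,\frac{\bv\T\bX_\mu}{\sqrt d}+\sqrt\epsilon\,\xi_\mu\,,
\end{equation}
where $\rho=\hp_1(1)=\E\varphi'(Z)$ and $\epsilon=\epsilon(1)=\E\varphi(Z)^2-\rho^2$. Responses are produced from these fields as in \eqref{eq:model}, and the superscripts $\bullet,\circ$ mark the resulting quantities. The plain GLM is the one in \cite{CTB}. For odd $\varphi$ we have $\hp_0=0$, and the calibrated GLM differs from it only by keeping the fluctuations of $\sigma$ and $r_\mu$ around $1$.

The parameter of the calibrated GLM is $V=(\sigma,\bv)$ if $\varphi$ is odd, and $V=(\sigma,\bv,\tau)$ otherwise. Given $V$, its samples are i.i.d., with a response density that we denote by $q(y\mid\bX,V)$. Our main object is
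\[
K_n:=\KL\big((V,\cD_n)\,\|\,(V,\cD_n^\bullet)\big)\ \ge\ \KL(\cD_n\|\cD_n^\bullet)\ \ge\ 2\,\TV(\cD_n,\cD_n^\bullet)^2\,.
\]

\subsection{Results}
For $c>0$ let
\[
\kappa_c:=\min\Big\{1,\ \frac1{p^{k-1}}+\frac n{d^k}+e^{-c\,pd/n}\Big\}\,.
\]

\begin{theorem}[Data set equivalence]\label{thm:KL}
Under A1)--A3), for all $n,d,p\ge1$,
\[
K_n\le Cn\kappa_c\qquad\text{and}\qquad|\bar f_n-\bar f_n^\bullet|\le C\sqrt{\kappa_c}\,.
\]
If $\varphi$ is odd, then also $\KL(\cD_n\|\cD_n^\circ)\le Cn(\kappa_c+1/d_*)$.
\end{theorem}

For example, let $\varphi$ be odd and $n\asymp d\asymp p$. Then $\TV(\cD_n,\cD_n^\bullet)=O(d^{-1/2})$. Moreover $\KL(\cD_n\|\cD_n^\circ)$ stays bounded, so any event whose probability tends to one for plain GLM data does so for network data as well.

\begin{theorem}[Free entropy gap]\label{thm:free}
Under A1)--A3) with $\varphi$ odd, for all $n,d,p\ge1$,
\[
\bar f_n-\bar f_n^\circ=\frac{K_n}n+O\Big(\frac1{\sqrt p}+\frac1{\sqrt d}\Big)\,.
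\]
In particular,
\begin{equation}\label{eq:new}
|\bar f_n-\bar f_n^\circ|\le C\Big(\frac1{\sqrt p}+\frac1{\sqrt d}+\frac n{d^3}+e^{-c\,pd/n}\Big)\,.
\end{equation}
\end{theorem}

Since $e^{-cpd/n}\le Cn/(pd)$, the bound \eqref{eq:new} implies both rates in \eqref{eq:old}. When $p\asymp d$, those rates stop vanishing at $n\asymp d$ and at $n\asymp d^{3/2}$, whereas \eqref{eq:new} remains $O(d^{-1/2})$ up to a constant multiple of $d^2/\log d$ samples.

The converse needs a non-degeneracy condition, because $K_n=0$ for linear $\varphi$ or constant $f$.
\begin{description}
\item[A4)] The inputs are standard Gaussian, $f$ does not depend on $\bA$ and is strictly increasing, and $\varphi$ is odd with $\hp_3(1)\ne0$ and $\E\varphi(Z)^4\ne3(\E\varphi(Z)^2)^2$.
\end{description}

\begin{theorem}[Optimality]\label{thm:lower}
Under A1), A2) and A4) there is $N_0$ such that, for $d,p\ge N_0$ and $n\ge2$,
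\begin{equation}\label{eq:two}
c\,n\kappa_C\le K_n\le C\,n\kappa_c\,.
\end{equation}
Along any sequence of triples $(n,d,p)$ with $d,p\to\infty$,
\begin{align}
\TV(\cD_n,\cD_n^\bullet)\to0\quad&\Longleftrightarrow\quad n=o\big(\min(p^2,d^{3/2})\big)\,,\label{eq:iffTV}\\
\bar f_n-\bar f_n^\circ\to0\quad&\Longleftrightarrow\quad n=o\big(\min(pd,d^3)\big)\,.\label{eq:iffF}
\end{align}
\end{theorem}

The three terms of $\kappa$ correspond to three ways of recognizing the network: by the kurtosis of its field, by its cubic component, and by locating its neurons with the largest readout weights. The two constants in the exponents of \eqref{eq:two} are not matched. We also make no optimality claim for the remainder in Theorem~\ref{thm:free}, or for $k=2$.

\begin{remark}
The conditions on $\varphi$ in A4) hold whenever $\varphi$ is odd, non-linear, non-decreasing and concave on $[0,\infty)$, as are $\tanh$ and $\mathrm{erf}$. Indeed $\sqrt6\,\hp_3(1)=\E Z\varphi''(Z)<0$. After normalizing $\E\varphi(Z)^2=1$, the non-increasing ratio $\varphi(z)/z$ crosses $1$ at some $z_0>0$. Hence $\E\varphi(Z)^4-3=\E[(\varphi(Z)^2-Z^2)(\varphi(Z)^2+Z^2-2z_0^2)]<0$.
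\end{remark}

A learning rule maps a data set and a test input to a prediction in $[-M,M]$. Let $\mathcal R_n$ and $\mathcal R_n^\bullet$ be its mean square test errors in the network model and in the calibrated GLM. Let $\mathcal E_n$ and $\mathcal E_n^\bullet$ be their minima over all rules, attained by the Bayes predictors.

\begin{corollary}[Transfer of learning rules]\label{cor:risk}
Under A1)--A3), every learning rule satisfies $|\mathcal R_n-\mathcal R_n^\bullet|\le C\sqrt{K_{n+1}}$. Hence $|\mathcal E_n-\mathcal E_n^\bullet|\le C\sqrt{K_{n+1}}$, and the Bayes predictor of either model has excess error at most $C\sqrt{K_{n+1}}$ in the other. If $\varphi$ is odd, let $\mathcal E_m^{\rm lin}$ be the error of the plain GLM's Bayes predictor when it is trained on $\cD_m$ and tested on the network. Then
\[
0\le\frac1n\sum_{m=0}^{n-1}(\mathcal E_m^{\rm lin}-\mathcal E_m)\le C(\kappa_c+1/d_*)\,.
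\]
\end{corollary}

This answers the question from \cite{CTB} in both directions for the calibrated GLM. For the plain GLM it answers one direction, on average over the sample size.

Because A3) allows non-Gaussian inputs, the comparison can be iterated. Let $\bX^{(0)}=\bX$ be standard Gaussian in dimension $d_0=d$, let $\bX^{(l)}=\varphi(\bW^{(l)}\bX^{(l-1)}/\sqrt{d_{l-1}})\in\R^{d_l}$ for $l\le D$, and let $S=\ba\T\bX^{(D)}/\sqrt{d_D}$, with standard Gaussian weights. Set $\Sigma_0=1$, $\Sigma_l=\E\varphi(\sqrt{\Sigma_{l-1}}Z)^2$ and $\eta_l=\prod_{j=l+1}^D\E\varphi'(\sqrt{\Sigma_{j-1}}Z)$. As in \cite{CKZ,CTBB}, the plain GLM now has $\rho=\eta_0$ and $\epsilon=\Sigma_D-\eta_0^2$.

\begin{corollary}[Deep networks]\label{cor:deep}
Assume A1), A2), that $\varphi\not\equiv0$ is odd, and that $d/\alpha\le d_l\le\alpha d$ for all $l$. With constants depending also on $D$ and $\alpha$,
\[
\frac1n\KL(\cD_n\|\cD_n^\circ)+|\bar f_n-\bar f_n^\circ|^2\le C\Big(\frac1d+e^{-c\,d^2/n}\Big)\,.
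\]
\end{corollary}

\subsection{Related works}
\paragraph{Gaussian equivalence} The reduction of Bayes-optimal learning to a GLM in the proportional regime was conjectured in \cite{CKZ}. The closest rigorous results to ours are \cite{CTB,CTBB}. They use a continuous interpolation and the concentration of the free entropy, and they give upper bounds on the gap. Universality theorems for random features, such as \cite{HL}, concern the errors of specified estimators with a frozen first layer.

\paragraph{Beyond the linear regime} The specialization of hidden units at $n\asymp pd$ is analysed with the replica method in \cite{BCNPS}. Nguyen and Barbier \cite{NB} argue heuristically, by isolating one neuron, that neuron $i$ is learnable only when $nb_i^2/d$ exceeds a constant, and that the other neurons act as Gaussian noise. Our division into light and heavy neurons uses the same criterion. The scale $d^3$ is where kernel methods learn cubic polynomials \cite{GMMM}, and scales of the form $d^{k/2}$ govern low-degree detection in single-index models \cite{DPLB}.

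\paragraph{Gaussian limits of wide networks} Rates of convergence to a Gaussian process are known in function space \cite{EMS}, and in entropy for a fixed set of inputs \cite{CP}. Here the number of inputs grows and may far exceed the width.

\paragraph{Tools} We use Lindeberg's replacement scheme and the second moment method for mixtures \cite{IS}. Lemma~\ref{lem:second} combines the Maurey--Pisier inequality \cite{Pisier} with the exponential integrability argument of \cite{AMS}, in the spirit of second order concentration \cite{BCG}. The continuity of entropy in Lemma~\ref{lem:noise} is due to Polyanskiy and Wu \cite{PW}, and the transport inequality there comes from \cite{CCN,OV}.

\section{Proof of Theorem \ref{thm:KL}}
\subsection{The interpolating models}
Relative entropy has no triangle inequality. We therefore work in Wasserstein distance with half of the label noise, and use the other half at the end to return to relative entropy. For a vector of fields $\bS$, let $\tilde Y_\mu=f(S_\mu;\bA_\mu)+\sqrt{\Delta/2}\,Z_\mu$, and let $\tilde P$ be the corresponding output kernel. For a $\sigma$-algebra $\cG$ independent of $(\bA_\mu,Z_\mu)_\mu$, define
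\[
\dd_\cG(\bS,\bS')^2:=\E\,W_2^2\big(\cL(\tilde\bY\mid\cG),\cL(\tilde\bY'\mid\cG)\big)\,.
\]
This distance obeys the triangle inequality. It is non-decreasing in $\cG$, because $W_2^2$ is jointly convex. Using the same $\bA_\mu,Z_\mu$ for both fields gives
\begin{equation}\label{eq:crude}
\dd_\cG(\bS,\bS')^2\le M^2\sum_{\mu\le n}\E\min\{4,(S_\mu-S'_\mu)^2\}\,.
\end{equation}
From now on $\cG$ is generated by $\ba,\bv$ and the inputs. Call an input \emph{regular} if $r\in[1/2,2]$.

\begin{proposition}\label{prop:W}
Assume A1), A2) and the first condition in A3). Then
\[
\dd_\cG(\bS,\bS^\bullet)^2\le Cn\big(\kappa_c+\PP(r\notin[1/2,2])\big)\,.
\]
If $\varphi$ is odd, then also $\dd_\cG(\bS^\bullet,\bS^\circ)^2\le Cn\big(p^{-1}+\E(r-1)^2\big)$.
\end{proposition}

If $\varphi$ is affine then $\bS=\bS^\bullet$. For the first bound we may thus assume that it is not, so that $\epsilon(r)\ge c$ on $[1/2,2]$. Condition on $\ba$ and relabel the neurons so that $0<|b_1|\le\dots\le|b_p|$. Set $B_0=0$ and
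\[
B_m^2=\sum_{i\le m}b_i^2\,,\qquad\theta_m=\frac{b_m}{B_m}\,,\qquad\bv_m=\frac1{B_m}\sum_{i\le m}b_i\bw_i\,.
\]
For $0\le m\le p$, the $m$-th interpolating field is
\[
S_\mu^{(m)}=L_\mu+B_m\sqrt{\epsilon(r_\mu)}\,\xi_\mu+\sum_{i>m}b_i\psi_{r_\mu}(\bw_i\T\bu_\mu)
\]
if $\bX_\mu$ is regular, and $S_\mu^{(m)}=S_\mu^\bullet$ otherwise. Thus $\bS^{(p)}=\bS^\bullet$, and by \eqref{eq:split} $\bS^{(0)}$ agrees with $\bS$ on regular inputs.

Fix $m\ge1$ and abbreviate $b=b_m$, $\theta=\theta_m$. Let $\cF_m$ be generated by $\ba,\bv_m,\bw_{m+1},\dots,\bw_p$. It determines $\bv$, and conditionally on it
\[
\bw_m=\theta\bv_m+\sqrt{1-\theta^2}\,\bw\qquad\text{with $\bw$ standard Gaussian.}
\]
For a regular input $\bX$, the quantities $s=L+\sum_{i>m}b_i\psi_r(\bw_i\T\bu)$ and $\gamma=\bv_m\T\bu$ are known given $\cF_m$. Let $q_\bX=\E_\xi\tilde P(\cdot\mid s+B_m\sqrt{\epsilon(r)}\xi)$ be the response density in model $m$. The response density in model $m-1$, given also $\bw\T\bu=z$, is $(1+\ell_\bX(z))q_\bX$, where
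\[
\ell_\bX(z):=\frac1{q_\bX}\E_\xi\tilde P\Big(\cdot\,\Big|\,s+B_{m-1}\sqrt{\epsilon(r)}\,\xi+b\,\psi_r\big(\theta\gamma+\sqrt{1-\theta^2}z\big)\Big)-1\,.
\]
We view $\ell_\bX$ as a map from $\R$ to $L^2(q_\bX)$, with Hermite coefficients $\ell_{\bX,j}=\E_Z[h_j(Z)\ell_\bX(Z)]$. On irregular inputs the two models agree, and we put $\ell_\bX=0$.

\subsection{Lemmata}
The following four lemmas are proved in the appendices.

\begin{lemma}[Effects of the label noise]\label{lem:noise}
Let $\nu,\nu'$ be convolutions of laws on $[-M,M]^n$ with $\mathcal N(0,\frac\Delta2I_n)$. Let $\bar\nu,\bar\nu'$ be the densities obtained by convolving once more with the same Gaussian. Then:
\begin{enumerate}
\item[(a)] $\KL(\bar\nu\|\bar\nu')\le W_2^2(\nu,\nu')/\Delta$;
\item[(b)] $|\int(\bar\nu-\bar\nu')\log\bar\nu'|+|H(\bar\nu)-H(\bar\nu')|\le C\sqrt n\,W_2(\nu,\nu')$;
\item[(c)] if $\nu'$ is a product measure, $W_2^2(\nu,\nu')\le C\,\KL(\nu\|\nu')$.
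\end{enumerate}
\end{lemma}

\begin{lemma}[Second moment]\label{lem:second}
Let $\Phi$ be a $C^1$ map from $\R^d$ to a real Hilbert space, and let $\bG(\bw,\bw')=D\Phi(\bw)^*D\Phi(\bw')\in\R^{d\times d}$. Suppose that $\|D\Phi\|_{\rm op}^2\le1/10$ everywhere, and that $\bG$ is $\frac1{10}$-Lipschitz on $\R^{2d}$ for the Frobenius norm. Then, for independent standard Gaussian $\bw,\bw'$,
\[
\log\E e^{\langle\Phi(\bw),\Phi(\bw')\rangle}\le2\|\E\Phi(\bw)\|^2+25\,\E\|\bG(\bw,\bw')\|_F^2\,.
\]
\end{lemma}

\begin{lemma}[Likelihood ratio of one neuron]\label{lem:ratio}
If $|b|\le1$, then $\|\ell_\bX'(z)\|+\|\ell_\bX''(z)\|\le C|b|$ for all $z$, and
\[
\E\big[\|\ell_{\bX,j}\|^4\mid\ba,\bX\big]\le Cb^4\theta^{4(k-j)}\qquad(0\le j<k)\,.
\]
\end{lemma}

\begin{lemma}[Increasing order]\label{lem:order}
For $k\in\{2,3\}$, $\ \E\big(\sum_{m\le p}|b_m||\theta_m|^k\big)^2\le Cp^{1-k}$.
\end{lemma}

The last lemma is the reason for the ordering: $\theta_m$ is not small in the first steps, so these steps are given the smallest weights.

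\subsection{Proof of Theorem \ref{thm:KL}}
Call neuron $m$ \emph{light} if $b_m^2\le\min(1,c_0d/n)$, where $c_0$ is a small constant fixed in the next proof. Otherwise call it \emph{heavy}.

\begin{lemma}[One replacement]\label{lem:step}
Conditionally on $\ba$, if neuron $m$ is light then
\[
\dd_\cG(\bS^{(m-1)},\bS^{(m)})\le C\big(\sqrt n\,|b_m||\theta_m|^k+n\,b_m^2\,d^{-k/2}\big)\,.
\]
\end{lemma}

\begin{proof}
Condition on $\cF_m$. In model $m$ the pairs $(\bX_\mu,\tilde Y_\mu)$ are i.i.d., with a law $Q$. Their joint law $P$ in model $m-1$ has density $\E_\bw\prod_\mu(1+\ell_{\bX_\mu}(\bw\T\bu_\mu)(\tilde Y_\mu))$ with respect to $Q^{\otimes n}$. Define $\Phi(\bw)\in L^2(Q)$ by $\Phi(\bw)(\bX,y)=\sqrt n\,\ell_\bX(\bw\T\bu)(y)$. By Jensen's inequality and Fubini's theorem,
\begin{equation}\label{eq:chi}
\KL(P\|Q^{\otimes n})\le\log\E_{\bw,\bw'}\Big(1+\frac{\langle\Phi(\bw),\Phi(\bw')\rangle}n\Big)^n\le\log\E_{\bw,\bw'}e^{\langle\Phi(\bw),\Phi(\bw')\rangle}\,.
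\end{equation}
The bracket is non-negative, being the scalar product of two densities.

We check the hypotheses of Lemma~\ref{lem:second}. Write $\E^{\rm reg}$ for an expectation over inputs with the indicator that they are regular. By A3), for unit vectors $\be$,
\begin{equation}\label{eq:mom}
\E^{\rm reg}(\be\T\bu)^{2j}\le Cd^{-j}\qquad(j\le3)\,.
\end{equation}
Lemma~\ref{lem:ratio} then gives $\|D\Phi\|_{\rm op}^2\le Cnb^2/d$. Furthermore
\[
\bG(\bw,\bw')=n\,\E^{\rm reg}\big[\langle\ell_\bX'(\bw\T\bu),\ell_\bX'(\bw'^{\intercal}\bu)\rangle\,\bu\bu\T\big]\,.
\]
If $\|\mathbf B\|_F=1$, then $\E^{\rm reg}(\bu\T\mathbf B\bu)^2\le\E^{\rm reg}\|\mathbf B\bu\|^2\le C/d$. So the derivative of $\mathrm{Tr}(\mathbf B\bG)$ in a unit direction $\be$, in either argument, is bounded by
\[
Cnb^2\,\E^{\rm reg}\big[|\be\T\bu|\,|\bu\T\mathbf B\bu|\big]\le Cnb^2/d\,.
\]
Both hypotheses therefore hold if $c_0$ is small enough.

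Let $\tilde\bX$ be an independent input and $t=\bu\T\tilde\bu$. We have $\ell_\bX'=\sum_{j\ge1}\sqrt j\,\ell_{\bX,j}h_{j-1}$ and $\E_\bw h_i(\bw\T\bu)h_j(\bw\T\tilde\bu)=\delta_{ij}t^j$. Hence
\begin{align*}
\E_{\bw,\bw'}\|\bG\|_F^2&=n^2\,\E^{\rm reg}\sum_{i,j\ge1}ij\,t^{i+j}\langle\ell_{\bX,i},\ell_{\bX,j}\rangle\langle\ell_{\tilde\bX,i},\ell_{\tilde\bX,j}\rangle\\
&\le n^2\,\E^{\rm reg}\Big(\sum_{j\ge1}j|t|^j\|\ell_{\bX,j}\|\|\ell_{\tilde\bX,j}\|\Big)^2.
\end{align*}
Since $\sum_jj\|\ell_{\bX,j}\|^2=\E_Z\|\ell_\bX'(Z)\|^2\le Cb^2$, the terms with $j\ge k$ add up to at most $Cb^2|t|^k$. Now average over $\cF_m$, keeping $\ba$ fixed. Lemma~\ref{lem:ratio}, Cauchy--Schwarz and \eqref{eq:mom} yield
\[
\E\|\bG\|_F^2\le Cn^2b^4\sum_{j=1}^k\frac{\theta^{4(k-j)}}{d^j}
\le Cn^2b^4\Big(\frac{\theta^{4(k-1)}}d+\frac1{d^k}\Big)
\le C\Big(nb^2\theta^{2k}+\frac{n^2b^4}{d^k}\Big).
\]
Here we bounded a geometric progression by its end terms, then used $nb^2\le c_0d$ and $4(k-1)\ge2k$. Likewise $\E\|\E_\bw\Phi\|^2=n\E\|\ell_{\bX,0}\|^2\le Cnb^2\theta^{2k}$. By \eqref{eq:chi} and Lemma~\ref{lem:second},
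\[
\E\,\KL(P\|Q^{\otimes n})\le C(nb^2\theta^{2k}+n^2b^4d^{-k})\,.
\]

The inputs have the same law in both models. The left side is thus the mean relative entropy between the laws of $\tilde\bY$ given $\cF_m$ and the inputs. In model $m$ that law is a product, so Lemma~\ref{lem:noise}(c) applies. The claim follows because $\cF_m$ and the inputs generate a $\sigma$-algebra containing $\cG$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:W}]
Given $\ba$, let $m_*$ be the number of light neurons. By \eqref{eq:crude} and $(B_p-B_{m_*})^2\le B_p^2-B_{m_*}^2$,
\[
\dd_\cG(\bS,\bS^{(0)})^2\le Cn\,\PP(r\notin[1/2,2])\,,\qquad
\dd_\cG(\bS^{(m_*)},\bS^{(p)})^2\le Cn\sum_{i>m_*}b_i^2\,.
\]
By Lemma~\ref{lem:step},
\[
\dd_\cG(\bS^{(0)},\bS^{(m_*)})\le C\sqrt n\sum_{m\le p}|b_m||\theta_m|^k+Cn\sigma^2d^{-k/2}\,.
\]
Add the three distances, square, and average over $\ba$. We use Lemma~\ref{lem:order}, $\E\sigma^4\le3$ and
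\[
\E\sum_{i>m_*}b_i^2=\E\big[Z^2\mathbf 1\{Z^2>p\min(1,c_0d/n)\}\big]\le C(e^{-p/4}+e^{-c_0pd/(4n)})\,.
\]
Since $\dd_\cG^2\le4M^2n$ in any case, this proves the first bound.

The map $r\mapsto\varphi(rZ)\in L^2$ is Lipschitz, hence so are $\hp_1(r)$ and $\sqrt{\epsilon(r)}$. For odd $\varphi$, \eqref{eq:glm} gives $\E(S^\bullet-S^\circ)^2\le C\E(\sigma-1)^2+C\E(r-1)^2$. The second bound follows from \eqref{eq:crude} and $\E(\sigma-1)^2\le2/p$.
\end{proof}

Under A3), $\PP(r\notin[1/2,2])\le Cd^{-3}\le C\kappa_c$ and $\E(r-1)^2\le C/d$. The bounds of Proposition~\ref{prop:W} persist for $\sigma$-algebras smaller than $\cG$. Lemma~\ref{lem:noise}(a), applied given $V$ and the inputs, bounds $K_n$. Parts (a) and (b), applied given the inputs, prove the other two claims of Theorem~\ref{thm:KL}. For odd $\varphi$, part (b) also gives
\begin{equation}\label{eq:twoGLM}
|\bar f_n^\bullet-\bar f_n^\circ|\le Cd_*^{-1/2}\,.
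\end{equation}

\section{Proof of Theorem \ref{thm:free}}
By \eqref{eq:twoGLM} it suffices to show that $\bar f_n-\bar f_n^\bullet=K_n/n+O(d_*^{-1/2})$. If $n\le d\,d_*^{3/4}$, then $\kappa_c\le C/d_*$ and this follows from Theorem~\ref{thm:KL}. Assume therefore $n>d\,d_*^{3/4}$.

Let $I=I(V;\bY\mid\bX_{\le n})$, and let $I^\bullet$ be its analogue for $\bY^\bullet$. We have
\begin{align*}
K_n&=-H(\bY\mid\bX_{\le n},V)-n\E\log q(Y_1\mid\bX_1,V)\,,\\
H(\bY^\bullet\mid\bX_{\le n},V)&=-n\E\log q(Y_1^\bullet\mid\bX_1,V)\,.
\end{align*}
Consequently
\begin{equation}\label{eq:identity}
\bar f_n-\bar f_n^\bullet=\frac{K_n}n+\big[\E\log q(Y_1\mid\bX_1,V)-\E\log q(Y_1^\bullet\mid\bX_1,V)\big]+\frac{I^\bullet-I}n\,.
\end{equation}
The square bracket is $O(1/d_*)$, by Lemma~\ref{lem:noise}(b) and Proposition~\ref{prop:W} with one sample.

It remains to bound $I$ and $I^\bullet$. In both models the field has the form $\sigma N_\mu(\bv)$, where the random functions $N_\mu$ are independent of $V$ and
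\[
\E N_\mu(\bv)^2\le C\,,\qquad|N_\mu(\bv)-N_\mu(\bv')|\le C|(\bv-\bv')\T\bX_\mu|/\sqrt d\,.
\]
For the GLM this follows from $|\hp_1(r)|\le Cr$. For the network, write $\hat\bb=\bb/\sigma$ and $\bW=\hat\bb\bv\T+\bW_\perp$. The pair $(\hat\bb,\bW_\perp)$ is independent of $V$, and the Lipschitz bound follows from $\sum_i\hat b_i^2=1$.

Let $\Omega=(\bX_\mu,\bA_\mu,N_\mu)_{\mu\le n}$, which is independent of $V$. Obtain $V'=(\sigma',\bv')$ by adding independent $\mathcal N(0,d/n)$ noise to each coordinate of $V$. Then $I\le I(V;V')+I(V;\bY\mid\Omega,V')$. The first term is at most $\frac{d+1}2\log(1+n/d)$. For the second, compare the law of $\bY$ given $(\Omega,V)$ to the Gaussian law with $V'$ in place of $V$. As $d\le n$,
\[
I(V;\bY\mid\Omega,V')\le\frac{M^2}{2\Delta}\sum_{\mu\le n}\E\big(\sigma N_\mu(\bv)-\sigma'N_\mu(\bv')\big)^2\le Cd\,.
\]
The same bounds hold for $I^\bullet$. The last term in \eqref{eq:identity} is thus at most $C\frac dn\log(2+\frac nd)\le C(d/n)^{2/3}\le Cd_*^{-1/2}$ in absolute value. \qed

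\section{Proof of Theorem \ref{thm:lower}}
Throughout this section A4) holds and $d,p$ are large. Put $\Sigma(r)=\E\varphi(rZ)^2$, $\Sigma=\Sigma(1)$ and $\lambda=\E f'(\sqrt\Sigma Z)>0$. Given the weights, the two regression functions are $F(\bX)=f(S)$ and $F^\bullet(\bX)=\E_\xi f(S^\bullet)$, and the latter depends on the weights only through $V$. Let $R_\mu=Y_\mu-F^\bullet(\bX_\mu)$.

For two laws $P,Q$ and a statistic $T$, Cauchy--Schwarz and the standard bounds on the Hellinger distance give
\begin{equation}\label{eq:hell}
\frac{(\E_PT-\E_QT)^2}{2(\E_PT^2+\E_QT^2)}\le\int(\sqrt{dP}-\sqrt{dQ})^2\le\min\{\KL(P\|Q),2\TV(P,Q)\}\,.
\end{equation}
Suppose that a $\sigma$-algebra $\mathcal A$ determines $(V,\bX_\mu)$ and is independent of $Z_\mu$. Applying \eqref{eq:hell} conditionally with $T(y)=y$ shows that, for $\mathcal A$-measurable $U$,
\begin{equation}\label{eq:corr}
\E\,\KL\big(\cL(Y_\mu\mid\mathcal A)\,\|\,q(\cdot\mid\bX_\mu,V)\big)\ge c\,\E\big[\E[R_\mu\mid\mathcal A]^2\big]\ge c\,\frac{(\E R_\mu U)^2}{\E U^2}\,.
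\end{equation}
We also use superadditivity: a relative entropy with respect to a product measure is at least the sum of those of the marginals.

\begin{lemma}[Cubic component]\label{lem:cubic}
For $n\ge2$, $K_n\ge cn\min(1,n/d^3)$ and $\TV(\cD_n,\cD_n^\bullet)\ge c\min(1,n^2/d^3)$.
\end{lemma}

\begin{proof}
Let $\Pi_j$ project onto the Hermite polynomials of total degree $j$ in $\bX$. Write $\Pi=\Pi_3$, and let $\Pi(\bX,\bX')$ be its kernel. Its rank is at most $d^3$, so $\E\,\Pi(\bX_1,\bX_2)^2\le d^3$.

For standard Gaussian $\bX,\bX'$ with cross-covariance $tI_d$, $|t|<1$, we have $\E F(\bX)F(\bX')=\sum_jt^j\E\|\Pi_jF\|^2$. Given $\bW,\bX,\bX'$, the two fields are centred and jointly Gaussian. As $d,p\to\infty$, their variances tend in probability to $\Sigma$ and their covariance to $\sum_j\hp_j(1)^2t^j$. The series therefore tends to $\Gamma(\sum_j\hp_j(1)^2t^j)$, where
\[
\Gamma(x)=\sum_{j\ge0}\big(\E f(\sqrt\Sigma Z)h_j(Z)\big)^2(x/\Sigma)^j\,,\qquad\Gamma'(0)=\lambda^2\,.
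\]
Conditioning on $\sigma,\bX,\bX'$ shows likewise that the series for $F^\bullet$ tends to $\Gamma(\rho^2t)$. Both series are bounded by $M^2$ on the complex unit disc, so their coefficients converge by Vitali's theorem. The coefficients of $t^3$ give
\begin{equation}\label{eq:gap}
\E\|\Pi F\|^2-\E\|\Pi F^\bullet\|^2\to\lambda^2\hp_3(1)^2>0\,.
\end{equation}
In particular $\E\|\Pi(F-F^\bullet)\|^2\ge c$.

For $m\ge1$ take $U=\frac1m\sum_{\mu\le m}R_\mu\Pi(\bX_\mu,\bX_{m+1})$. The samples are independent given the weights, so $\E R_{m+1}U=\E\|\Pi(F-F^\bullet)\|^2$ and $\E U^2\le C(1+d^3/m)$. The chain rule and \eqref{eq:corr}, with $\mathcal A$ generated by $V,\cD_m,\bX_{m+1}$, give $K_n\ge c\sum_{m=1}^{n-1}\min(1,m/d^3)$. This proves the first claim.

For the second, take
\[
T=\frac1{n(n-1)}\sum_{\mu\ne\nu}Y_\mu Y_\nu\,\Pi(\bX_\mu,\bX_\nu)\,.
\]
Given the weights, this U-statistic has mean $\|\Pi F\|^2$ and variance at most $C/n+Cd^3/n^2$. The same holds for GLM data with $F^\bullet$. Now combine \eqref{eq:gap} with \eqref{eq:hell}.
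\end{proof}

\begin{lemma}[Kurtosis]\label{lem:kurt}
If $p\le d^{3/2}$, then $K_n\ge cn/p^2$. If $p\le d$, then
\[
\TV(\cD_n,\cD_n^\bullet)\ge\frac c{1+(1+K_n)p^2/n}\,.
\]
\end{lemma}

\begin{proof}
The functions $y\mapsto\E[P_{\rm out}(y\mid\sqrt\Sigma Z)h_j(Z)]$, $j=0,2,4$, are linearly independent in $L^1$. Indeed $f$ is injective, and Gaussian convolution is injective on finite signed measures. So there is a bounded $g$ for which the functions
\[
\omega_j(s):=\E\Big[h_j(Z)\int g(y)P_{\rm out}(y\mid\sqrt sZ)\,dy\Big]
\]
satisfy $\omega_0(\Sigma)=\omega_2(\Sigma)=0\ne\omega_4(\Sigma)$. The $\omega_j$ are smooth on $(0,\infty)$, and $\sum_j\omega_j^2\le\|g\|_\infty^2$. Differentiating the Gaussian density gives $\omega_0'=\omega_2/(\sqrt2s)$ and $\omega_0''=\sqrt{24}\,\omega_4/(4s^2)$.

The fields $S_1$ and $S_1^\bullet$ are mixtures of centred Gaussians, with variances $\frac1p\sum_i\varphi(r\bw_i\T\bu)^2$ and $\sigma^2\Sigma(r)$. Given $r$, both are averages of $p$ i.i.d.\ variables of mean $\Sigma(r)$. Expanding $\omega_0$ to second order around $\Sigma(r)$ on regular inputs,
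\[
\E g(Y_1)-\E g(Y_1^\bullet)=\frac1{2p}\E^{\rm reg}\Big[\omega_0''(\Sigma(r))\big(\E_Z\varphi(rZ)^4-3\Sigma(r)^2\big)\Big]+O(p^{-3/2}+d^{-3})\,.
\]
By A4) the expectation on the right has a non-zero limit. So for $p\le d^{3/2}$ the difference is at least $c/p$ in absolute value. By superadditivity and \eqref{eq:hell}, $K_n\ge nK_1\ge cn/p^2$.

Now let $p\le d$, $T=\frac1n\sum_\mu g(Y_\mu)$ and $T_0=\E[g(Y_1^\bullet)\mid V]$. Given $\sigma,\bX_1,\bX_2$, the fields $S_1^\bullet,S_2^\bullet$ are jointly Gaussian with variances $s_i=\sigma^2\Sigma(r_i)$. Their correlation $\varrho$ is $t=\bu_1\T\bu_2$ times a function of $(r_1,r_2)$ bounded by $1$. Thus $\E T_0^2=\E\sum_j\varrho^j\omega_j(s_1)\omega_j(s_2)$. The variable $t$ is symmetric and independent of $(\sigma,r_1,r_2)$, so odd $j$ contribute nothing. Since $|\omega_0(s)|\le C(s-\Sigma)^2$, $|\omega_2(s)|\le C|s-\Sigma|$ and $|\Sigma(r)-\Sigma|\le C|r^2-1|$,
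\[
\E T_0^2\le C\,\E\big[(s_1-\Sigma)^4+t^2(s_1-\Sigma)^2+t^4\big]\le C/p^2\,.
\]
For GLM data, Hoeffding's inequality gives $\E e^{cn(T-T_0)^2}\le2$. For network data, the variational formula for relative entropy then gives $\E(T-T_0)^2\le C(1+K_n)/n$. Hence $\E T^2\le C(p^{-2}+(1+K_n)/n)$ in both models, while the means differ by at least $c/p$. Apply \eqref{eq:hell}.
\end{proof}

\begin{lemma}[Heavy neurons]\label{lem:heavy}
There is $c_1>0$ such that, for every integer $1\le J\le p$,
\[
K_n\ge J\Big(c_1\frac np\log\frac{ep}J-d\Big)\,.
\]
\end{lemma}

\begin{proof}
Let $\mathcal J=\{i_1,\dots,i_J\}$ index the $J$ largest $|b_i|$. Let $\hat\bW$ have rows $\hat\bw_l=(\mathrm{sgn}(b_{i_l})\bw_{i_l}+\bg_l)/\sqrt2$, with independent standard Gaussian $\bg_l$. Given $\ba$ these rows are i.i.d.\ standard Gaussian, and $I(\hat\bW;\cD_n\mid V)\le I(\hat\bW;\ba,\bW)=\frac12Jd\log2$. Set $U=J^{-1/2}\sum_lh_3(\hat\bw_l\T\bu_1)$, so that $\E U^2=1$. The chain rule, superadditivity and \eqref{eq:corr} give
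\begin{equation}\label{eq:side}
K_n+Jd\ge\E\,\KL\big(\cL(\cD_n\mid V,\hat\bW)\,\|\,\cL(\cD_n^\bullet\mid V)\big)\ge cn(\E R_1U)^2\,.
\end{equation}

Given $\ba,\bX_1$, the variables $z_i=\bw_i\T\bu_1$ are i.i.d.\ standard Gaussian. With $r=r_1$,
\[
F(\bX_1)=f\Big(\sum_ib_i\varphi(rz_i)\Big)\,,\qquad
F^\bullet(\bX_1)=\E_\xi f\Big(\hp_1(r)\sum_ib_iz_i+\sigma\sqrt{\epsilon(r)}\xi\Big)\,.
\]
Expand both to first order in the $i$-th summand. As $h_3$ is orthogonal to affine functions and $|f''|\le M$,
\[
\E[R_1h_3(z_i)\mid\ba,\bX_1]=b_i\,\hp_3(r)\,\E[f'(S_1)\mid\ba,r]+O(b_i^2r^2)\,.
\]
Put $\Theta=\sum_{i\in\mathcal J}|b_i|$. Averaging over $\bg_l$ turns $h_3(\hat\bw_l\T\bu_1)$ into $2^{-3/2}\mathrm{sgn}(b_{i_l})h_3(z_{i_l})$, so
\[
\sqrt{8J}\,\E R_1U=\E\big[\Theta\,\hp_3(r)\E[f'(S_1)\mid\ba,r]\big]+O\big(\E[\Theta\max_i|b_i|]\big)\,.
\]
As $d,p\to\infty$, $\max_i|b_i|\to0$ in $L^2$, and $\hp_3(r)\E[f'(S_1)\mid\ba,r]\to\hp_3(1)\lambda\ne0$ in $L^2$ by the central limit theorem. The Gaussian Poincar\'e inequality gives $\mathrm{Var}\,\Theta\le J/p\le C(\E\Theta)^2$. By Cauchy--Schwarz, $|\E R_1U|\ge c\,\E\Theta/\sqrt J$ for large $d,p$, uniformly in $J$.

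Finally, taking the maximum of $|b_i|$ in each of $J$ disjoint blocks of $\lfloor p/J\rfloor$ of the original indices gives $\E\Theta\ge cJ\sqrt{\log(ep/J)/p}$. Insert this in \eqref{eq:side}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The bound $K_n\ge cn/p^2$ follows from Lemma~\ref{lem:kurt} if $p\le d^{3/2}$, and from Lemma~\ref{lem:cubic} otherwise. Let $x=2pd/(c_1n)$. If $pe^{-x}\ge1$, Lemma~\ref{lem:heavy} with $J=\lfloor pe^{-x}\rfloor$ gives $K_n\ge\frac12c_1ne^{-x}$. If not, then $e^{-2x}<p^{-2}$. In both cases $K_n\ge cne^{-2x}$. With Lemma~\ref{lem:cubic} and Theorem~\ref{thm:KL} this proves \eqref{eq:two}. Theorem~\ref{thm:free} then gives \eqref{eq:iffF}.

If $n=o(\min(p^2,d^{3/2}))$, then $pd/n^{7/6}\to\infty$. Hence $ne^{-cpd/n}\to0$, so $K_n\to0$ and the total variation vanishes. Conversely, suppose that $n\ge\delta\min(p^2,d^{3/2})$ along a subsequence, with $\delta>0$. Total variation is non-decreasing in $n$, so we may take $n=\lceil\delta\min(p^2,d^{3/2})\rceil$. If $d^{3/2}\le p^2$, Lemma~\ref{lem:cubic} bounds it away from zero. Otherwise $p\le d^{3/4}$ and $n\asymp p^2$, so $K_n$ is bounded by Theorem~\ref{thm:KL}, and Lemma~\ref{lem:kurt} does the same. This proves \eqref{eq:iffTV}.
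\end{proof}

\section{Proof of Corollaries \ref{cor:risk} and \ref{cor:deep}}
\begin{proof}[Proof of Corollary \ref{cor:risk}]
The square loss on sample $n+1$ is a statistic of $\cD_{n+1}$ with bounded second moment in both models. The first claim is thus \eqref{eq:hell}, and its consequences follow by minimizing over rules.

The difference $\mathcal E_m^{\rm lin}-\mathcal E_m$ is the mean square distance between the two Bayes predictors, evaluated on network data. By \eqref{eq:hell} it is at most $C$ times the mean relative entropy between the two predictive laws of $Y_{m+1}$. By the chain rule these add up to $\KL(\cD_n\|\cD_n^\circ)$, which Theorem~\ref{thm:KL} bounds.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:deep}]
For $0\le l\le D$, consider the fields
\[
S_\mu^{[l]}=\eta_l\,\ba_l\T\bX_\mu^{(l)}/\sqrt{d_l}+(\Sigma_D-\eta_l^2\Sigma_l)^{1/2}\xi_\mu\,,
\]
with $\ba_l$ standard Gaussian. They give the network for $l=D$ and the plain GLM for $l=0$. Given $\bW^{(1)},\dots,\bW^{(l-1)}$, model $l\ge1$ is a shallow network with inputs $\bX^{(l-1)}/\sqrt{\Sigma_{l-1}}$ and activation $\varphi(\sqrt{\Sigma_{l-1}}\,\cdot)$. Its readout function absorbs $\eta_l$ and $\xi_\mu$, and satisfies A2). By the definitions of $\eta_l$ and $\Sigma_l$, its plain GLM is model $l-1$.

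Outside an event of probability $Ce^{-cd}$, the conditioned matrices have operator norms at most $C\sqrt d$. Then $\bX^{(l-1)}$ is an odd $C$-Lipschitz function of $\bX^{(0)}$, and Gaussian concentration gives the first condition in A3). Next let $r^{(l)}=\|\bX^{(l)}\|/\sqrt{d_l\Sigma_l}$. Given $\bX^{(l-1)}$, the entries of $\bX^{(l)}$ are i.i.d.\ copies of $\varphi(r^{(l-1)}\sqrt{\Sigma_{l-1}}Z)$. Averaging over inputs and weights, $\E(r^{(l)}-1)^2\le C\E(r^{(l-1)}-1)^2+C/d$, which is $O(1/d)$ by induction.

Apply Proposition~\ref{prop:W}, with $\PP(r\notin[1/2,2])\le4\E(r-1)^2$, and use \eqref{eq:crude} on the exceptional event. Here $\kappa_c\le C(d^{-1}+e^{-c'd^2/n})$, as one sees by treating $n\le d^2$ and $n>d^2$ separately. If $\cG_0$ is generated by the original inputs, we get
\[
\dd_{\cG_0}(\bS^{[l]},\bS^{[l-1]})^2\le Cn(d^{-1}+e^{-c'd^2/n})\,.
\]
The triangle inequality and Lemma~\ref{lem:noise}(a),(b) conclude the proof.
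\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:noise}}
(a) Two Gaussians with covariance $\frac\Delta2I_n$ and means $\mathbf x,\mathbf x'$ have relative entropy $\|\mathbf x-\mathbf x'\|^2/\Delta$. Average over an optimal coupling of $\nu,\nu'$ and use joint convexity.

(b) The vector $\mathbf y+\Delta\nabla\log\bar\nu'(\mathbf y)$ is a conditional mean of a vector in $[-M,M]^n$. Hence $\|\nabla\log\bar\nu'(\mathbf y)\|\le(M\sqrt n+\|\mathbf y\|)/\Delta$. Both laws have second moment at most $Cn$, and $W_2(\bar\nu,\bar\nu')\le W_2(\nu,\nu')$. An optimal coupling and Cauchy--Schwarz therefore bound the first term. For the second, $H(\bar\nu)-H(\bar\nu')\le\int(\bar\nu'-\bar\nu)\log\bar\nu'$ because $\KL\ge0$, and the roles of the two laws can be exchanged.

(c) By \cite[Corollary 1]{CCN}, the convolution of a law on $[-M,M]$ with $\mathcal N(0,t)$ satisfies a logarithmic Sobolev inequality with constant at most $C_{\rm LS}=6(4M^2+t)e^{4M^2/t}$. Take $t=\Delta/2$. The inequality passes to products with the same constant, and it implies $W_2^2(\nu,\nu')\le2C_{\rm LS}\KL(\nu\|\nu')$ by \cite{OV}. \qed

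\section{Proof of Lemma \ref{lem:second}}
Let $\Phi_0=\E\Phi(\bw)$ and $\Psi=\Phi-\Phi_0$. By Cauchy--Schwarz and independence,
\[
\E e^{\langle\Phi(\bw),\Phi(\bw')\rangle}\le e^{\|\Phi_0\|^2}\cdot\E e^{2\langle\Phi_0,\Psi(\bw)\rangle}\cdot\big(\E e^{2\langle\Psi(\bw),\Psi(\bw')\rangle}\big)^{1/2}.
\]
The middle factor is at most $e^{\|\Phi_0\|^2/5}$ by Gaussian concentration.

The Maurey--Pisier inequality \cite{Pisier} states that $\E e^{\phi(\bw)}\le\E e^{\frac\pi2\bg\T\nabla\phi(\bw)}$ for a centred Lipschitz function $\phi$, where $\bg$ is an independent standard Gaussian vector. Apply it in $\bw$ and then in $\bw'$:
\[
\E e^{2\langle\Psi(\bw),\Psi(\bw')\rangle}\le\E e^{\frac{\pi^2}2\bg\T\bG\bg'}
=\E\det\Big(I_d-\frac{\pi^4}4\bG\T\bG\Big)^{-1/2}\le\E e^{25\|\bG\|_F^2}.
\]
The last step uses $\|\bG\|_{\rm op}\le1/10$, $\pi^4/4<25$, and $-\frac12\log(1-x)\le x$ on $[0,1/2]$.

The function $\|\bG\|_F$ is bounded and $\frac1{10}$-Lipschitz. Let $\Xi(s)=\log\E e^{s\|\bG\|_F^2}$. The Gaussian logarithmic Sobolev inequality gives $s\Xi'-\Xi\le s^2\Xi'/50$. This says that $(1/s-1/50)\Xi(s)$ is non-increasing. Comparing $s=25$ with $s\downarrow0$ yields $\Xi(25)\le50\,\E\|\bG\|_F^2$, and the lemma follows. \qed

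\section{Proof of Lemma \ref{lem:ratio}}
Fix a regular input. Put $\beta=B_m\sqrt{\epsilon(r)}$, $\chi=\psi_r/\sqrt{\epsilon(r)}$ and $\zeta(z)=\theta\gamma+\sqrt{1-\theta^2}z$. Then $\beta|\theta|\le C|b|$ and $|\chi(0)|+|\chi'|+|\chi''|\le C$. Given $\ba$ and $\bX$, the variable $\gamma$ is standard Gaussian. Define
\[
\Lambda(t)=\frac1{q_\bX}\E_\xi\tilde P\big(\cdot\mid s+\beta(\sqrt{1-\theta^2}\,\xi+t)\big)\in L^2(q_\bX)\,.
\]
Since $\E\Lambda(\theta Z)=1$,
\begin{equation}\label{eq:ell}
\ell_\bX(z)=\Lambda\big(\theta\chi(\zeta(z))\big)-\E\Lambda(\theta Z)\,.
\end{equation}
By A2), for $l\le2$ and all $x$,
\[
|\partial_x^l\tilde P(y\mid x)|\le C(1+y^2)e^{-(y^2-2M|y|)/\Delta}\,,\qquad q_\bX(y)\ge c\,e^{-(y^2+2M|y|)/\Delta}\,.
\]
So $\Lambda$ is $C^2$, with $\|\Lambda'\|\le C\beta$ and $\|\Lambda''\|\le C\beta^2$ uniformly in $s$. Differentiating \eqref{eq:ell} proves the first claim. We also get $\|\ell_\bX(z)\|\le C|b|(1+|\gamma|+|z|)$, which proves the second claim when $|\theta|>1/2$.

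Suppose $|\theta|\le1/2$. Placing all derivatives but one on the density of $\xi$ gives $\|\Lambda^{(l)}\|\le C\beta$ for $1\le l\le4$. Let $g_l=\chi^l-\E Z^l$. For $0\le j<k$, Taylor's formula in \eqref{eq:ell} gives
\begin{equation}\label{eq:taylor}
\ell_\bX(z)=\sum_{l=1}^{k-j}\frac{\theta^l}{l!}\Lambda^{(l)}(0)\,g_l(\zeta(z))+O\big(\beta|\theta|^{k-j+1}(1+|\gamma|+|z|)^4\big)\,.
\end{equation}
Each $g_l$ is orthogonal to $h_0,\dots,h_{k-l}$. For $k=2$ this says that $\E\chi(Z)=\E Z\chi(Z)=0$ and $\E\chi(Z)^2=1$. For $k=3$ the additional relations hold because $\chi$ is odd.

The addition formula for Hermite polynomials gives
\[
\E_Z[h_j(Z)h_i(\zeta(Z))]=\binom ij^{1/2}(1-\theta^2)^{j/2}\theta^{i-j}h_{i-j}(\gamma)\qquad(i\ge j)\,,
\]
and hypercontractivity gives $\|h_i\|_{L^4}\le3^{i/2}$. The Hermite coefficients of $g_l$ are bounded by $C$, and $\sqrt3|\theta|\le\sqrt3/2<1$. Taking the $L^4$ norm over $\gamma$,
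\[
\big\|\E_Z[h_j(Z)g_l(\zeta(Z))]\big\|_{L^4}\le C\sum_{i\ge k+1-l}\binom ij^{1/2}(\sqrt3|\theta|)^{i-j}\le C|\theta|^{k+1-l-j}\,.
\]
Every term of \eqref{eq:taylor} thus contributes at most $C\beta|\theta|^{k+1-j}\le C|b||\theta|^{k-j}$ to the $L^4$ norm of $\|\ell_{\bX,j}\|$. \qed

\section{Proof of Lemma \ref{lem:order}}
The variables $\alpha_m=\sqrt p\,|b_m|$ are the order statistics of $p$ copies of $|Z|$, and
\[
|b_m||\theta_m|^k=p^{-1/2}\alpha_m^{k+1}\Big(\sum_{i\le m}\alpha_i^2\Big)^{-k/2}.
\]
Given $\alpha_m=t$, the $m-1$ smaller values are, up to order, i.i.d.\ copies of $|Z|$ conditioned on $|Z|\le t$. Each exceeds $\min(t,1)/2$ with probability at least $c$. The number $N$ of those that do is binomial, so $\E(1+N)^{-k}\le Cm^{-k}$ by Chernoff's bound. As $\sum_{i\le m}\alpha_i^2\ge(1+N)\min(t,1)^2/4$,
\[
\|b_m\theta_m^k\|_{L^2}\le Cp^{-1/2}m^{-k/2}x_m\,,\qquad x_m:=\big(\E[\alpha_m^2+\alpha_m^8]\big)^{1/2}.
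\]
The variable $|Z|$ is stochastically dominated by $\sqrt{\pi/2}$ times a standard exponential. The $m$-th exponential order statistic has the law of $\sum_{i\le m}E_i/(p-i+1)$, with i.i.d.\ standard exponentials $E_i$. Hence $x_m\le Cm/p$ for $m\le p/2$. Also $\sum_mx_m^2\le Cp$, so $\sum_mx_m\le Cp$. By Minkowski's inequality,
\[
\Big\|\sum_m|b_m||\theta_m|^k\Big\|_{L^2}\le Cp^{-1/2}\Big(\frac1p\sum_{m\le p/2}m^{1-k/2}+p^{1-k/2}\Big)\le Cp^{(1-k)/2}\,.
\]
Squaring proves the lemma. \qed

\end{document}
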